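\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EV}{\mathcal{EV}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\RR}{\mathcal{R}}
\renewcommand{\vec}{\bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{No rank statistic of finite degree characterizes\\ extreme-value dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether two continuous random variables are independent can be read off the distribution of the ranks of four observations. The oldest tests of extreme-value dependence also rely on the ranks of three or four observations, through identities that are necessary for max-stability but not sufficient. It is shown here that no finite number of observations is enough. For every $k$, each member of an open dense set of bivariate extreme-value copulas has a twin which is not max-stable, differs from it only on a prescribed open set, and gives exactly the same distribution to the ranks of $k$ observations. Hence, in no dimension is there an analog of Hoeffding's $D$ or of the Bergsma--Dassios coefficient for extreme-value dependence. Moreover, at every sample size, there is a fixed copula outside the null hypothesis against which no test can guarantee power above its level. The proof reduces rank probabilities to integrals indexed by bipartite graphs and establishes that their gradients are linearly independent at a suitable max-linear copula.
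\end{abstract}

\section{Introduction}

Consider a random vector in $\Rset^d$, $d \geq 2$, with continuous margins and copula $C$. Its dependence is of the extreme-value type when $C$ is {\em max-stable}, that is, when
\begin{equation}
\label{ev}
C(\vec u^r) = \{C(\vec u)\}^r, \qquad \vec u \in [0,1]^d, \quad r > 0.
\end{equation}
These are the limit copulas of componentwise maxima \citep[see][]{GudSeg10}. Before fitting one of them, one would like to test~(\ref{ev}) without assuming anything about the margins.

The first such test is due to \citet{GhoKhoRiv98} and was refined by \citet{BenGenNes09}. If $\vec U$ is distributed according to a bivariate extreme-value copula $C$ and $W = C(\vec U)$, then $8 E(W) - 9 E(W^2) = 1$. This identity concerns the ranks of three observations, so it can be tested with a $U$-statistic, without resampling or smoothness conditions. \citet{DuNes13} added an identity involving four observations. They also disproved the conjecture of \citet{GhoKhoRiv98} that the distribution of $W$ identifies extreme-value dependence. \citet{KojSegYan11} took another route, inserting the empirical copula into~(\ref{ev}) and calibrating the result by multipliers. In their simulations, each of the two approaches wins in about half of the scenarios. Further procedures are reviewed by \citet{BucKoj14}.

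The distribution of $W$ reflects only a small part of the information in the ranks, which leaves the following question. Is there an integer $k$ such that the {\em whole} distribution of the ranks of $k$ observations determines whether $C$ is max-stable? Two facts suggest that there might be. For bivariate independence, the answer is yes with $k=4$ \citep{Yan70,KraPik13}; characterizations of this kind underlie the tests of \citet{Hoe48} and \citet{BerDas14}. And when the margins are known, six observations suffice for max-stability, since
\begin{equation}
\label{known}
\sum_{r=2}^3 \int_{[0,1]^d} \left[ C(\vec u^r) - \{C(\vec u)\}^r \right]^2 \dd \vec u
\end{equation}
is the expectation of a kernel of degree six, and vanishes only under~(\ref{ev}) because the numbers $2^i3^j$, $i,j \in \mathbb{Z}$, are dense in $(0,\infty)$.

The purpose of this paper is to prove that the answer is nevertheless negative, for every $k$ and in every dimension, and that in dimension two the failure occurs at a typical extreme-value copula. The counterexample of \citet{DuNes13} concerns all the moments of one variable, $W$. The result below concerns all rank functionals of any given degree.

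In combinatorics, bivariate copulas are called permutons, and those determined by finitely many rank probabilities are said to be finitely forcible \citep{GleGrzKliKra15}. Tests built on such probabilities are studied by \citet{BarGru26}. The idea of refuting finite forcibility through linearly independent gradients comes from the work of \citet{LovSze11} on graph limits, and the number of algebraically independent rank probabilities among {\em all} bivariate copulas was found by \citet{GarKraMalPen23}. The difficulty here is that the gradients must be independent at a point of the class defined by~(\ref{ev}), whose members obey infinitely many identities. The tools used to overcome it are an expansion of exponential integrals over the vertices of a polyhedron, in the manner of \citet{Bri88}, and shuffle relations of the kind studied by \citet{Ree58}. The versions needed are proved below.

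The main theorem and its statistical consequences are stated in Section~\ref{results}. Section~\ref{diagrams} introduces the integrals on which the argument is based and states their properties, from which the theorem is deduced in Section~\ref{construction}. A discussion closes the paper. The remaining proofs are in the appendices.

Throughout, $\vec u^r = (u_1^r,\dots,u_d^r)$, and $\EV_d$ is the set of $d$-variate copulas satisfying~(\ref{ev}), equipped with the uniform metric. For an open set $O$, $C_c^\infty(O)$ is the space of smooth functions with compact support in $O$.

\section{Twins of extreme-value copulas}
\label{results}

Let $P_k(C)$ be the distribution of the $k \times d$ matrix of componentwise ranks of a random sample of size $k$ from $C$. A {\em rank functional of degree $k$} is the expectation of a function of this matrix. Two distinct copulas $C$ and $\tilde C$ are {\em $k$-twins} if $P_k(C) = P_k(\tilde C)$. They are then $j$-twins for all $j \leq k$.

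\begin{thm}
\label{main}
Let $k \geq 1$ and let $O \subset (0,1)^2$ be open and nonempty. There is an open dense subset of $\EV_2$ each of whose members $C$ has $k$-twins of the form
$$
\tilde C = C e^{-h}, \qquad h \in C_c^\infty(O), \quad h \neq 0,
$$
with $h$ arbitrarily small in the $C^2$ norm. Such a twin violates~(\ref{ev}) for every $r \neq 1$.
\end{thm}

Since $\EV_2$ is compact, Baire's theorem gives a dense $G_\delta$ set of extreme-value copulas for which the conclusion holds for all $k$ and all $O$ simultaneously. Some exceptions are unavoidable, as the independence copula has no $4$-twin. Note that $\tilde C$ coincides with $C$ near the boundary of the unit square, so the two copulas also have the same tails.

The next two results are proved in Appendix~\ref{proof_cor}.

\begin{cor}
\label{noD}
Let $d \geq 2$ and $k \geq 1$. There are absolutely continuous $k$-twins $C \in \EV_d$ and $\tilde C \notin \EV_d$. In particular, no function of finitely many rank functionals vanishes exactly on $\EV_d$. The twins can be chosen so that every vector of rank $U$-statistics of degree at most $k$ has the same mean and covariance matrix under both, at every sample size, and the same limiting normal distribution.
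\end{cor}

Thus, whatever finite set of identities is used in a test of the Ghoudi--Khoudraji--Rivest type, there is a fixed alternative under which the statistics behave asymptotically as they do under a member of the null hypothesis. If arbitrarily many independent samples of size $k$ are observed, with a common copula but each with its own margins, their within-sample ranks cannot separate $\tilde C$ from $C$ at all. Nor does it help to use more than the ranks.

\begin{cor}
\label{notest}
Let $d \geq 2$ and $n \geq 1$. There is an absolutely continuous copula $\tilde C \notin \EV_d$ with the following property. If a test based on $n$ observations has level $\alpha$ for all extreme-value copulas and all continuous margins, then the infimum over the margins of its power against $\tilde C$ is at most $\alpha$.
\end{cor}

\section{Description of the diagram integrals}
\label{diagrams}

Let $d=2$. We work on the exponential scale, writing
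$$
S(x,y) = C(e^{-x},e^{-y}) = e^{-\ell(x,y)}, \qquad (x,y) \in Q = (0,\infty)^2,
$$
and we regard $O$ as a subset of $Q$. The class $\EV_2$ corresponds to the convex set $\LL$ of convex functions $\ell$ that are homogeneous of degree one and satisfy $\max(x,y) \leq \ell \leq x+y$. Uniform convergence of copulas corresponds to locally uniform convergence in $\LL$. For $\ell \in \LL$, the partial derivatives $\ell_x$ and $\ell_y$ exist off countably many rays and lie in $[0,1]$, and $-\ell_{xy}$ is a nonnegative measure whose margins are dominated by Lebesgue measure. A function is {\em admissible} if it is the sum of an element of $\LL$ and an element of $C_c^\infty(Q)$. For admissible $\ell$ and $\mu > 0$,
\begin{equation}
\label{derivs}
\partial_x S^\mu = -\mu S^\mu \ell_x, \qquad \partial_y S^\mu = -\mu S^\mu \ell_y, \qquad \partial_x \partial_y S^\mu = S^\mu (\mu^2 \ell_x \ell_y - \mu \ell_{xy}).
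\end{equation}

A {\em graph} $G$ will mean a finite simple bipartite graph without isolated vertices, with vertex classes $V_1$ and $V_2$, an integer $\mu_e \geq 1$ on each edge $e$, and an integer $n_v \geq 0$ on each vertex $v$. Isomorphisms preserve the classes and the integers, and one representative of each isomorphism class is fixed. Each vertex carries a variable $z_v > 0$. The edge $e$ joining $v \in V_1$ to $v' \in V_2$ carries the point $q_e = (x_e,y_e) = (z_v,z_{v'})$. Put
$$
\Lambda_G(z) = \sum_v n_v z_v + \sum_e \mu_e \ell(q_e).
$$
An {\em order} $o$ of $G$ is a pair of linear orders on $V_1$ and $V_2$, and $Z_o$ is the set of $z$ whose coordinates are so ordered.

Introduce a formal variable $\kappa_e$ for each edge, and a formal variable $\zeta_{e,v}$ for each {\em half-edge}, that is, for each edge $e$ and endpoint $v$ of $e$. Say that $\zeta_{e,v}$ uses $v$ and that $\kappa_e$ uses both endpoints of $e$. Let $\WW_G$ be the span of the monomials that use each vertex at most once. To such a monomial $\psi$ associate the product $\omega_\psi$ of $\exp(-\sum_v n_v z_v)$ and one factor for each edge $e$:
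\begin{itemize}
\item if $\kappa_e$ occurs in $\psi$, the factor is $(S^{\mu_e} \ell_{xy})(q_e)$;
\item otherwise it is $S^{\mu_e}(q_e)$, to which $-\partial/\partial z_v$ is applied for each $\zeta_{e,v}$ occurring in $\psi$.
\end{itemize}
Extend $\psi \mapsto \omega_\psi$ by linearity. By~(\ref{derivs}), $\omega_\psi$ is a sum of terms, each the product of $e^{-\Lambda_G}$, of measures $\ell_{xy}$ on pairwise disjoint edges, and of bounded first derivatives of $\ell$. The vertices outside these disjoint edges are integrated with respect to Lebesgue measure. Every first derivative is taken in the variable of such a vertex, so it is defined almost everywhere. All the integrals converge because $\Lambda_G(z) - \frac12 \sum_v z_v$ is bounded below.

A {\em diagram} on $G$ is a map $\chi$ from the orders of $G$ to $\WW_G$ that commutes with the automorphisms of $G$. Its integral is
$$
I_\chi(\ell) = \sum_o \int_{Z_o} \omega_{\chi(o)}.
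$$
The symmetry requirement is no restriction, since averaging $\chi$ over the automorphisms leaves the integral unchanged. The probabilities making up $P_k(C)$ are diagram integrals: take $k$ disjoint edges with $\mu_e=1$ and $n_v=0$, each with the factor $\partial_x \partial_y S$. As another example, $E(W^j)$ is the integral of a diagram on a single edge with $\mu_e = j+1$.

There are two evident ways of simplifying a diagram integral. One is integration by parts. If
$$
\sigma_v = n_v + \sum_{e \ni v} \zeta_{e,v}
$$
and $\psi$ does not use $v$, then $\omega_{\sigma_v \psi} = -\partial \omega_\psi / \partial z_v$. The other is Fubini's theorem. Call a real function of the orders of $G$ {\em split} if it is a linear combination of products $f'(o|_{G'}) f''(o|_{G''})$, where $G$ is the disjoint union of nonempty graphs $G'$ and $G''$ that may vary from term to term. If $G$ is connected, only the zero function is split.

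Let $\Sigma_0 = \{\zeta : \sigma_v = 0 \mbox{ for all } v\}$. A diagram $\chi$ is {\em reducible} if $o \mapsto \chi(o)(\zeta,\kappa)$ is split for all $\zeta \in \Sigma_0$ and all $\kappa$. A family of diagrams is {\em irreducible} if no nontrivial linear combination of members on the same graph is reducible. The following result is proved in Appendix~\ref{proof_gen}.

\begin{prop}
\label{generators}
For every $k$, there is a finite irreducible family $\chi_1,\dots,\chi_N$ such that the probabilities in $P_k(C)$ are fixed polynomials in $I_{\chi_1}(\ell),\dots,I_{\chi_N}(\ell)$, for every copula $C$ whose function $\ell$ is admissible.
\end{prop}

Write $\dd I(\ell) h$ for the derivative of $s \mapsto I(\ell+sh)$ at zero. The next result is the core of the paper. It says that, once the two evident simplifications have been made, max-stability forces no further relation between the gradients. Its proof occupies Appendices~\ref{proof_orders} and~\ref{proof_indep}.

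\begin{prop}
\label{independence}
Let $\chi_1,\dots,\chi_N$ be an irreducible family and let $O \subset Q$ be open and nonempty. There is a piecewise linear $\ell^* \in \LL$, with partial derivatives bounded away from zero, such that $\dd I_{\chi_1}(\ell^*),\dots,\dd I_{\chi_N}(\ell^*)$ are linearly independent functionals on $C_c^\infty(O)$.
\end{prop}

To pass from $\ell^*$ to other extreme-value copulas, we need some regularity, also established in Appendix~\ref{proof_gen}.

\begin{lem}
\label{regularity}
Let $I$ be a diagram integral and $\ell \in \LL$. The map $h \mapsto I(\ell+h)$ is analytic on every finite-dimensional subspace of $C_c^\infty(Q)$. For fixed $h$, the map $\ell \mapsto \dd I(\ell) h$ is continuous on $\LL$ and analytic along every closed segment of $\LL$.
\end{lem}

\section{Construction of the twins}
\label{construction}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
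Take the family given by Proposition~\ref{generators}. By Proposition~\ref{independence}, there are $h_1,\dots,h_N \in C_c^\infty(O)$ such that
$$
D(\ell) = \det \{ \dd I_{\chi_i}(\ell) h_j \}_{i,j=1}^N
$$
does not vanish at $\ell^*$. Pick $h_0 \in C_c^\infty(O)$ outside their span, and a compact set $Q_0 \subset O$ containing the supports of $h_0,\dots,h_N$. Let $\mathcal{U}$ be the set of $\ell \in \LL$ such that $D(\ell) \neq 0$ and both left partial derivatives of $\ell$ are positive on $Q_0$.

The left derivative of a convex function is a supremum of difference quotients, so it is lower semicontinuous jointly in the function and the point. Together with Lemma~\ref{regularity}, this shows that $\mathcal{U}$ is open, and that the partial derivatives of each member are bounded away from zero on $Q_0$. For any $\ell \in \LL$, the function $t \mapsto D\{(1-t)\ell + t\ell^*\}$ is analytic on $[0,1]$ and nonzero at $t=1$. Hence $(1-t)\ell + t\ell^* \in \mathcal{U}$ for all but finitely many $t \in [0,1]$, and $\mathcal{U}$ is dense.

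Let $\ell \in \mathcal{U}$. By the implicit function theorem, for all small $s$ there is a function $h = s h_0 + \sum_{j=1}^N c_j(s) h_j$, with $c_j(s) \to 0$ as $s \to 0$, such that
$$
I_{\chi_i}(\ell + h) = I_{\chi_i}(\ell), \qquad i \in \{1,\dots,N\}.
$$
We have $h \neq 0$ if $s \neq 0$. The measure
$$
\partial_x \partial_y e^{-\ell-h} = e^{-\ell-h} \left\{ (\ell_x+h_x)(\ell_y+h_y) - h_{xy} - \ell_{xy} \right\}
$$
is nonnegative for small $s$, because $\ell_x \ell_y$ is bounded away from zero on $Q_0$. As $h$ vanishes outside $Q_0$, the function $\ell + h$ therefore corresponds to a copula $\tilde C$. Proposition~\ref{generators} gives $P_k(\tilde C) = P_k(C)$. Finally, if $\tilde C$ satisfied~(\ref{ev}) for some $r \neq 1$, then $h(rq) = r h(q)$ for all $q \in Q$, which is impossible for a nonzero function with compact support in $Q$.
\end{proof}

\section{Discussion}

Comparing Corollary~\ref{noD} with~(\ref{known}) shows what is lost by not knowing the margins: a property of degree six ceases to have any finite degree. The approach of \citet{KojSegYan11} is not subject to this obstruction, because it evaluates the empirical copula of the whole sample at transformed arguments. The twins of Theorem~\ref{main} violate max-stability for each of the exponents used in their tests.

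Rank probabilities of {\em growing} degree do identify the class. The empirical copula of $k$ observations is a function of their ranks and is, in expectation, within $O(k^{-1/2})$ of the true copula. Any two $k$-twins are therefore at uniform distance $O(k^{-1/2})$.

The proof gives no lower bound on how far a $k$-twin can lie from $\EV_2$, and so says nothing about the practical power of existing tests against standard alternatives. It does not decide whether a particular copula, such as a Gumbel--Hougaard copula, has twins of every order. For $d \geq 3$, it yields the existence of twins but not their genericity.

\appendix

\section{Proofs of Proposition~\ref{generators} and Lemma~\ref{regularity}}
\label{proof_gen}

\begin{proof}[\bf Proof of Proposition~\ref{generators}]
The {\em level} of a graph is the pair formed by its numbers of edges and of vertices, ordered lexicographically. There are finitely many levels below any given one. We first show that the integral of a reducible diagram $\chi$ is a polynomial in diagram integrals of lower level.

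Distinguish one half-edge at each vertex $v$, and express its variable in terms of $\sigma_v$ and the other variables at $v$. This writes $\chi(o)$ as $\sum_\psi f_\psi(o) \psi$, the sum being over monomials free of distinguished variables, plus a linear combination of terms $\sigma_v \psi'$ in which $\psi'$ does not use $v$. The remaining variables are free coordinates on $\Sigma_0$, so the monomials $\psi$ are linearly independent there. Reducibility thus implies that each $f_\psi$ is split. By Fubini's theorem, $f_\psi \psi$ contributes a sum of products of diagram integrals with fewer edges.

For a term $\sigma_v \psi'$, integrate $-\partial \omega_{\psi'}/\partial z_v$ over $z_v$. As a function of $z_v$, $\omega_{\psi'}$ is a product of functions of locally bounded variation. Their jumps come from first derivatives of $\ell$ with respect to distinct variables, each of which is integrated against Lebesgue measure. For almost all values of these variables, the jumps are distinct and avoid the limits of integration, so the product rule and the fundamental theorem of calculus apply. Each limit of integration is $\infty$, a variable $z_{v'}$ of the same class, or $0$.
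\begin{itemize}
\item The limit $\infty$ contributes nothing.
\item The limit $z_{v'}$ merges $v$ with $v'$. Each vertex is still used at most once. If two edges become parallel, then by~(\ref{derivs}) the product of their factors is a combination of permitted factors for a single edge, whose integer $\mu$ is the sum of the two. The level decreases.
\item The limit $0$ deletes the edges at $v$. Indeed, if $v \in V_1$, say, then $\ell(0+,y) = y$ and $\ell_y(0+,y) = 1$, so each such edge $e$ only adds $\mu_e$ to the integer at its other endpoint, up to a constant factor. A vertex $v''$ that becomes isolated has $n_{v''} \geq 1$ and is integrated out explicitly. What remains is a combination of constants and of diagram integrals with fewer edges.
\end{itemize}

Now start from the finite list of diagrams representing $P_k$. On each graph of the highest level, retain a maximal subfamily that is linearly independent modulo reducible diagrams. The integrals of the other diagrams of this level are polynomials in those retained and in finitely many diagram integrals of lower level, which we add to the list. Repeat at the next level. The process terminates.
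\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{regularity}]
Substitute $(1-t)\ell + t\ell' + \sum_j s_j h_j$ in $I$, where $\ell,\ell' \in \LL$. For complex $s_j$ in a bounded set and complex $t$ within $1/2$ of $[0,1]$, the real part of this function exceeds $(x+y)/4$ minus a constant. The integral is therefore holomorphic in $(s,t)$, with bounds uniform in $\ell$ and $\ell'$. This proves both analyticity statements. By Cauchy's formula, it also reduces the continuity statement to the continuity of $\ell \mapsto I(\ell + sh)$ for fixed complex $s$.

Let $\ell^{(i)} \to \ell$ in $\LL$. In a term of the expanded integrand, let $z'$ collect the variables of the edges that carry $\ell^{(i)}_{xy}$, and integrate over the other variables first. If convex functions converge, then their gradients converge along any sequence tending to a point of differentiability of the limit \citep[Theorem~24.5]{Roc70}. By dominated convergence, the inner integrals converge along any sequence tending to a point $z'$ without ties. The measures $-\ell^{(i)}_{xy}$ are nonnegative and converge as distributions, hence vaguely. As their margins are dominated by Lebesgue measure, no mass escapes to the axes, and ties have measure zero in the limit. The uniform exponential bound controls infinity, and the outer integrals converge too.
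\end{proof}

\section{A lemma on functions of orders}
\label{proof_orders}

For variables $s_v$ and a set $U$ of vertices, write $s_U = \sum_{v \in U} s_v$. If $o$ lists a set $B$ as $v_1 < \dots < v_b$, put
$$
\rho_B(o;s) = \prod_{i=2}^b (s_{v_i} + \dots + s_{v_b})^{-1}.
$$
The sets $\{v_i,\dots,v_b\}$, $i \geq 2$, are the {\em tails} of the order.

An {\em arrangement} $\pi$ of $G$ consists of partitions of $V_1$ and $V_2$ into blocks, with a linear order on the blocks of each class. An order of $G$ is {\em compatible} with $\pi$ if it lists the blocks one after the other in this way. For a function $f$ of the orders, define the rational function
$$
R_\pi f(s) = \sum_{o \ \mathrm{compatible}} f(o) \prod_B \rho_B(o;s) \qquad \mbox{on} \qquad \{s : s_B = 0 \mbox{ for every block } B\}.
$$
Form the multigraph whose nodes are the blocks and the connected components of $G$, and in which each vertex of $G$ links its block to its component. Call $\pi$ {\em connected}, or a {\em tree arrangement}, if this multigraph is connected, or a tree.

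\begin{lem}
\label{orders}
If $f$ is not split, there is a tree arrangement $\pi$ with $R_\pi f \not\equiv 0$.
\end{lem}

\begin{proof}
We begin with three facts about a function $g$ of the linear orders of one set $B$. Let $r_B g = \sum_o g(o) \rho_B(o;\cdot)$, restricted to $s_B=0$. Fix $v_0 \in B$, and let $\mathcal{O}_B$ be the span of the indicators of the orders that begin with $v_0$. By a {\em product} we mean a function $g'(o|_U) g''(o|_{B \setminus U})$ with $\emptyset \neq U \neq B$.

(a) {\em The map $r_B$ annihilates products.} Regard $g$ as a function on $(0,\infty)^B$. Its Laplace transform is $s_B^{-1} \sum_o g(o) \rho_B(o;s)$. The transform of a product factorizes, and so has no pole along $s_B=0$.

(b) {\em The map $r_B$ is injective on $\mathcal{O}_B$.} For orders beginning with $v_0$, the $\rho_B(o;\cdot)$ are Laplace transforms, in the free variables $s_v$, $v \neq v_0$, of the indicators of disjoint cones.

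(c) {\em Every $g$ is the sum of an element of $\mathcal{O}_B$ and of products.} Consider an order in which $v_0$ is preceded by a nonempty set $U$. The product of the indicators of its restrictions to $U$ and to $B \setminus U$ equals its own indicator plus indicators of orders in which $v_0$ comes earlier. Now use induction on the position of $v_0$.

By repeated use of (c), $f = \sum_\varpi f_\varpi$, where $\varpi$ ranges over pairs of partitions of $V_1$ and $V_2$, and $f_\varpi$ belongs to the tensor product of the spaces $\mathcal{O}_B$, $B \in \varpi$. If $\varpi$ is not connected, $f_\varpi$ is split. Hence $f_\varpi \neq 0$ for some connected $\varpi$. Take such a $\varpi$ with the fewest blocks, and order its blocks arbitrarily to get an arrangement $\pi$. By (a), $R_\pi f_{\varpi'} = 0$ unless every block of $\varpi$ lies within a block of $\varpi'$. A strictly coarser $\varpi'$ is connected, so $f_{\varpi'} = 0$. Thus $R_\pi f = R_\pi f_\varpi$, which is nonzero by (b).

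Among the connected arrangements with $R_\pi f \not\equiv 0$, now take one with the most blocks. Suppose that its multigraph has a cycle, passing through a block $B$ by the links $v$ and $v'$. Replace $(s_v,s_{v'})$ by $(s_v+t,s_{v'}-t)$. Every order of $B$ has a tail containing exactly one of $v$ and $v'$. For generic $s$, therefore, $R_\pi f$ is a nonzero rational function of $t$ vanishing at infinity. It follows that $R_\pi f$ has a pole along a hyperplane $s_U=0$, where $U \subset B$ contains $v$ but not $v'$.

This pole is simple, and comes from the orders in which $U$ or $B \setminus U$ is a tail. Its residue is $R_{\pi'} f - R_{\pi''} f$, where $\pi'$ replaces $B$ by the consecutive blocks $B \setminus U$, $U$, and $\pi''$ replaces it by $U$, $B \setminus U$. One of these two functions is nonzero. Both arrangements are connected, as the cycle joins the two new blocks. This contradicts the choice of $\pi$.
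\end{proof}

For a tree arrangement, let $G^*$ be obtained from $G$ by merging each block $B$ into one vertex, with $n_B = \sum_{v \in B} n_v$. Distinct vertices of a component of $G$ lie in distinct blocks. A cycle or a pair of parallel edges of $G^*$ that involved several components would give a cycle in the multigraph. Consequently, $G^*$ is connected and simple, and every matching of $G$ is acyclic in $G^*$, hence is contained in a spanning tree of $G^*$.

\section{Proof of Proposition~\ref{independence}}
\label{proof_indep}

At a piecewise linear $\ell$, each gradient is locally a finite sum of exponentials. We shall arrange that certain exponents can arise from only one configuration of points, compute their coefficients, and show that these coefficients detect every nontrivial combination of the diagrams.

\subsection*{Step 1: targets and the choice of $\ell$}

A {\em type} consists of a graph $G$ of the family, a tree arrangement of $G$, a spanning tree $\TT$ of $G^*$, and an edge $e_0 \in \TT$. There are finitely many types. Take $N$ copies of each and call them {\em targets}. Removing $e_0$ from $\TT$ leaves two trees, which we root at the endpoints of $e_0$. Every block then has a {\em parent edge}; for the two roots, it is $e_0$.

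In each target, give the blocks positions $z_B^* > 0$ that respect their order and put the point $p^*$ of the edge $e_0$ in $O$. Choose all the positions, in all the targets, algebraically independent over $\mathbb{Q}$. The slopes $y_e/x_e$ of all the edges are then distinct, and they cut $(0,\infty)$ into finitely many intervals.

Let $(\theta_j)$ consist of the slopes of the edges in $\TT \setminus \{e_0\}$, for all targets, together with three auxiliary numbers in each of these intervals. Choose the auxiliary numbers algebraically independent over the field generated by the positions. Since each $\TT$ is a tree, the $\theta_j$ and the coordinates of the points $p^*$ are algebraically independent. Moreover, each $z_B^*$ is a coordinate of $p^*$ times a Laurent monomial in the $\theta_j$. The same formula defines $z_B^*(p)$ for $p$ near $p^*$.

Put $\Delta_B = (z_B^*(p)/\delta_B, \, \delta_B z_B^*(p))$. The numbers $\delta_B > 1$ are taken algebraically independent over all the preceding ones, and strictly increasing away from the roots. They are also taken so close to one that, within a target, the intervals of a class are disjoint and the rectangle $\Delta_A \times \Delta_B$ of an edge meets no ray $y = \theta_j x$ other than the one through that edge, if there is one.

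Consider the functions
$$
\ell_w(x,y) = x + y - \sum_j w_j \min(\theta_j x, y), \qquad w_j > 0, \quad \sum_j w_j < 1, \quad \sum_j w_j \theta_j < 1.
$$
They belong to $\LL$ and their partial derivatives are bounded away from zero. The gradient of $\ell_w$ is constant between consecutive rays. It increases by $w_j(-\theta_j,1)$ when the $j$th ray is crossed upwards.

The {\em data} of a target are the gradient $(a_e,b_e)$ just below the slope of each of its edges, and the weight $w_e$ of the ray through each $e \in \TT \setminus \{e_0\}$. The affine map from $w$ to the data of all targets is onto. Indeed, the auxiliary rays between two consecutive edge slopes produce an arbitrary change of gradient, while those of the first and last intervals fix the first value of $a_e$ and the last value of $b_e$. The permitted $w$ therefore realize a product of nonempty open sets of data, one set for each target.

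Let $\mathbb{F}$ be the countable field generated by the positions, the $\theta_j$ and the $\delta_B$. Call $w$ {\em generic} if $1$ and the $w_j$ are linearly independent over $\mathbb{F}$. Generic $w$ are dense.

In Steps 2 to 4, we fix a generic $w$, a target with $m$ edges, and a linear combination $\Phi = \sum_{G'} I_{\chi_{G'}}$ of the family that involves only graphs with at most $m$ edges.

\subsection*{Step 2: the gradient is a sum of exponentials}

Let $h$ be supported near $p^*$, where $\ell = \ell_w$ is linear. Then $\dd \Phi(\ell) h$ is a sum over the graphs $G'$ and their edges $e'$, the factor of $e'$ being replaced by its variation. The variation of $S^\mu$ is $-\mu S^\mu h$, and that of $S^\mu \ell_{xy}$ is $S^\mu h_{xy}$. Fix $q_{e'} = p$, and let $J(p)$ be the integral of the other factors over the other variables.

Cut the range of each variable at the endpoints of the intervals $\Delta_B$ of its class, and call the resulting parts of the domain {\em pieces}. Subdivide further according to the sector containing each $q_e$, and use
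$$
\ell_{xy} = -\sum_j w_j \theta_j \, \delta(y - \theta_j x)
$$
to eliminate one variable from each edge carrying this measure. We obtain finitely many integrals of a constant times $e^{-\Lambda_{G'}}$. Each domain is defined by inequalities $z_v \leq c z_{v'}$, where $c$ is a Laurent monomial in the $\theta_j$ and $\delta_B$, and on it $\Lambda_{G'}$ is linear with positive coefficients.

Integrate out one variable at a time, subdividing according to which of its bounds are active. Each integration replaces the variable by $0$ or by such a multiple of another variable, and the form of the integrals is preserved. The inequalities that remain between the two coordinates of $p$ are not equalities at $p^*$, by algebraic independence. Hence $J$ is a finite sum of exponentials near $p^*$, and we may integrate by parts in $p$. We get $\dd\Phi(\ell) h = \int g h$, where $g$ is a finite sum of terms
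\begin{equation}
\label{terms}
\mbox{constant} \times \exp[ -\Lambda_{G'} \{ z(p) \} ].
\end{equation}
In each term, the exponent is linear in $p$, the point $z(p)$ lies in the closure of the piece from which the term came, and each $z_v(p)$ is zero or a coordinate of $p$ times a Laurent monomial.

\subsection*{Step 3: isolating one exponent}

Say that a term~(\ref{terms}) {\em matches} if $\Lambda_{G'}\{z(p^*)\} = \Lambda_{G^*}(z^*)$. Exponentials of distinct linear forms are linearly independent. Thus, if $g$ vanishes near $p^*$, the constants of the matching terms add up to zero. To find these terms, write
$$
\Lambda_{G'}(z) = \sum_v n_v z_v + \sum_e \mu_e (x_e+y_e) - \sum_j w_j K_z(\theta_j), \qquad K_z(t) = \sum_e \mu_e \min(t x_e, y_e).
$$
Since $w$ is generic, a matching term has $K_z(\theta_j) = K_{z^*}(\theta_j)$ for all $j$, and the parts free of $w$ agree as well.

The concave function $K_{z^*}$ has $m+1$ linear pieces on $(0,\infty)$, each containing three of the $\theta_j$. By concavity, $K_z$ coincides with it on a subinterval of each piece. As $K_z$ has at most $m$ kinks, $K_z = K_{z^*}$. Hence $G'$ has exactly $m$ edges, and comparison of the kinks pairs them with those of $G^*$ in such a way that the vectors $\mu_e q_e$ agree.

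A Laurent monomial in algebraically independent numbers is rational only if it is trivial. So the $\mu_e$ and the $q_e$ agree separately. Equality of the parts free of $w$ then shows that the integers $n_v$ of the vertices located at $z_B^*$ add up to $n_B$.

Call $(G',\varphi)$ a {\em cover} if $\varphi$ maps the vertices of $G'$ to blocks of the same class, induces a bijection between the edges of $G'$ and $G^*$ that preserves the $\mu_e$, and satisfies $\sum_{\varphi(v) = B} n_v = n_B$ for all $B$. We have shown that a term matches if and only if $z_v = z^*_{\varphi(v)}$ for a cover $(G',\varphi)$. The edge $e'$ then corresponds to $e_0$, and the term comes from the piece on which $z_v \in \Delta_{\varphi(v)}$ for all $v$.

\subsection*{Step 4: the coefficient of this exponent}

Fix a cover, a monomial $\psi \in \WW_{G'}$, and an order $o$ of $G'$ that lists the sets $\varphi^{-1}(B)$ in the order of the blocks. Identify the edges and half-edges of $G'$ with those of $G^*$. We integrate over the corresponding piece from the leaves of $\TT$ to the roots, treating the endpoints of the $\Delta_B$ as fixed parameters. A term in which some variable has been set to an endpoint of its interval cannot lead to a matching term, and is discarded. Along the way, values are assigned to the formal variables so that the derivatives prescribed by $\psi$ amount to multiplication by $\psi(\zeta,\kappa)$.

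{\em Edges outside $\TT$.} On the rectangle of such an edge, $S^{\mu_e} = e^{-\mu_e a_e x} e^{-\mu_e b_e y}$ and $\ell_{xy} = 0$. Give its two half-edges the values $\mu_e a_e$ and $\mu_e b_e$, and put $\kappa_e = 0$.

{\em Blocks.} Let $B$ have parent edge $e$, attached in $G'$ to the vertex $v_*$. Suppose that each other edge $f$ at a vertex $v \in \varphi^{-1}(B)$ has left a multiple of $e^{-\zeta_{f,v} z_v}$, with $\zeta_{f,v} > 0$. Put
\begin{equation}
\label{nu}
\nu_B = n_B + \sum_{f \ni B, \, f \neq e} \zeta_{f,B} \geq 0, \qquad \zeta_{e,B} = -\nu_B,
\end{equation}
so that the $\sigma_v$, $v \in \varphi^{-1}(B)$, add up to zero. Integrate the variables above $z_{v_*}$ from the top down. Each gives the reciprocal of a tail sum of the $\sigma_v$. Integrate those below $z_{v_*}$ from the bottom up. Each gives minus the reciprocal of an initial sum, which is the reciprocal of the complementary tail sum. None of these sums vanishes. What is left is
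$$
\rho_{\varphi^{-1}(B)}(o;\sigma) \, e^{-\nu_B z_{v_*}}.
$$

{\em Edges of $\TT \setminus \{e_0\}$.} Let $e$ be the parent edge of $B$, with other endpoint $A$ and slope $\theta$. Suppose that $B$ is in the second class, the other case being symmetric, and drop the subscripts from $\mu_e, a_e, b_e, w_e, \nu_B$. Since $\delta_B > \delta_A$, we have $\theta x \in \Delta_B$ for all $x \in \Delta_A$. Up to discarded terms,
$$
\int_{\Delta_B} e^{-\nu y} S^\mu(x,y) \, \dd y = \gamma_e \, e^{-\zeta_{e,A} x},
$$
where
\begin{equation}
\label{zeta}
\gamma_e = \frac{-\mu w}{(\nu + \mu b)(\nu + \mu b + \mu w)} \neq 0, \qquad \zeta_{e,A} = \mu(a + b\theta) + \nu\theta > 0.
\end{equation}
Applying $-\partial_x$ to $S^\mu$ multiplies the result by $\zeta_{e,A}$. By integration by parts, applying $-\partial_y$ multiplies it by $-\nu = \zeta_{e,B}$. The factor $S^\mu \ell_{xy}$ gives $-w\theta e^{-\zeta_{e,A} x} = \gamma_e \kappa_e e^{-\zeta_{e,A} x}$, where
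\begin{equation}
\label{kappa}
\kappa_e = \theta (\nu + \mu b)(\nu + \mu b + \mu w)/\mu.
\end{equation}

{\em The edge $e_0$.} Let $A$ and $B$ be its endpoints. The retained part of $J$ is a multiple of $e^{-\nu_A x - \nu_B y}$. Moving $-\partial_x$ or $-\partial_y$ from the variation $-\mu S^\mu h$ onto it produces the factors $-\nu_A$ and $-\nu_B$, in agreement with~(\ref{nu}). The variation $S^\mu h_{xy}$ produces $(\nu_A + \mu a)(\nu_B + \mu b)$. We therefore put
\begin{equation}
\label{kappa0}
\gamma_{e_0} = -\mu, \qquad \kappa_{e_0} = -(\nu_A + \mu a)(\nu_B + \mu b)/\mu.
\end{equation}

The values of $\gamma$, $\zeta$ and $\kappa$ depend only on the target and its data. Summing over covers, orders and monomials, we find that the constants of the matching terms add up to $\prod_{e \in \TT} \gamma_e$ times
\begin{equation}
\label{RR}
\RR_\Phi(\zeta,\kappa) = \sum_{(G',\varphi)} \sum_o \chi_{G'}(o)(\zeta,\kappa) \prod_B \rho_{\varphi^{-1}(B)}(o;\sigma).
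\end{equation}
This expression is linear in $\Phi$ and involves only the graphs with exactly $m$ edges. It is a rational function on the affine space
$$
\Sigma = \Big\{ (\zeta,\kappa) : n_B + \sum_{e \ni B} \zeta_{e,B} = 0 \mbox{ for all } B, \quad \kappa_e = 0 \mbox{ for } e \notin \TT \Big\}.
$$

As the data range over a nonempty open set, $(\zeta,\kappa)$ covers a nonempty open subset of $\Sigma$. To see this, use as coordinates on $\Sigma$ the $\kappa_e$, $e \in \TT$, and the $\zeta_{e,B}$ for which $e$ is not the parent edge of $B$. Those of the edges outside $\TT$ are varied freely through $(a_e,b_e)$. Proceeding from the leaves,~(\ref{zeta}) is then varied through $a_e$,~(\ref{kappa}) through $w_e$, and finally~(\ref{kappa0}) through $a_{e_0}$.

\subsection*{Step 5: some coefficient is nonzero}

Suppose that $\Phi$ has a nonzero coefficient on a diagram with exactly $m$ edges. We claim that $\RR_\Phi \not\equiv 0$ on $\Sigma$ for some type with $m$ edges.

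Among the graphs with $m$ edges and $\chi_G \neq 0$, choose $G$ with the largest number $L$ of vertices. Since the family is irreducible, such a graph exists and $\chi_G$ is not reducible. So there are a matching $M$ of $G$, possibly empty, and a point $\zeta^0 \in \Sigma_0$ such that the coefficient $f(o)$ of $\prod_{e \in M} \kappa_e$ in $\chi_G(o)(\zeta^0,\kappa)$ is not split. Lemma~\ref{orders} gives a tree arrangement $\pi$, with $L^*$ blocks say, and a point $s$ with $R_\pi f(s) \neq 0$. We may assume that $s_U \neq 0$ for every nonempty proper subset $U$ of a block. Complete the type with a spanning tree $\TT \supset M$ and any $e_0 \in \TT$.

Each denominator in~(\ref{RR}) is an affine function of $\zeta$. After moving $\zeta^0$ slightly within $\Sigma_0$, which preserves $R_\pi f(s) \neq 0$, we may assume that each denominator is either nonzero at $\zeta^0$ or identically zero on $\Sigma_0$. In the second case it is a linear combination of the forms $\sigma_v$ of $G$. These involve disjoint sets of variables, so the denominator equals $\sum_{v \in U} \sigma_v$ for a nonempty proper subset $U$ of a block.

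Choose $\zeta^1$ such that $\sigma_v(\zeta^0 + \varepsilon \zeta^1) = \varepsilon s_v$ for all vertices $v$ of $G$. This line satisfies the equations defining $\Sigma$. Evaluate along it the coefficient of $\prod_{e \in M} \kappa_e$ in~(\ref{RR}), multiply by $\varepsilon^{L-L^*}$, and let $\varepsilon \to 0$.

A term coming from a graph $G'$ with $L' \leq L$ vertices has $L'-L^*$ denominators. It survives only if $L' = L$ and all of them vanish on $\Sigma_0$. Taking differences of consecutive tail sums, we see that the form $\sigma$ of each vertex of $G'$ is then a sum of forms $\sigma_v$ of $G$. Since $L'=L$, it is a single one. Thus $G'=G$, and $\varphi$ is the quotient map composed with an automorphism of $G$. These covers contribute equally, as $\chi_G$ commutes with automorphisms. The limit is therefore a positive multiple of $R_\pi f(s)$, which proves the claim.

\subsection*{Step 6: conclusion}

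For each $m$, let $\mathcal{E}_m$ be the space of formal linear combinations of the members of the family with exactly $m$ edges. A target with $m$ edges, together with its data, defines the linear functional $\Phi \mapsto \RR_\Phi(\zeta,\kappa)$ on $\mathcal{E}_m$.

Choose the data one target at a time. If the functionals chosen so far annihilate a nonzero $\Phi \in \mathcal{E}_m$, take an unused copy of the type provided by Step~5. By the end of Step~4, there are data in its open set for which $\RR_\Phi(\zeta,\kappa) \neq 0$. This lowers the dimension of the common kernel, so $N$ copies of each type suffice. By Step~1, one permitted $w$ realizes all these choices, for all $m$. Triviality of the kernels is an open condition, so we may take $w$ generic. Put $\ell^* = \ell_w$.

Suppose that a nontrivial combination $\Phi$ of the family satisfied $\dd\Phi(\ell^*) = 0$ on $C_c^\infty(O)$, and let $m$ be the largest number of edges occurring in it. By Steps 2 to 4, its component in $\mathcal{E}_m$ would be annihilated by the functionals of all the targets with $m$ edges. That component would then be zero, a contradiction. \qed

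\section{Proofs of Corollaries~\ref{noD} and~\ref{notest}}
\label{proof_cor}

\begin{proof}[\bf Proof of Corollary~\ref{noD}]
The Bernstein polynomials of a Pickands function $t \mapsto \ell(1-t,t)$ are again Pickands functions and converge to it uniformly. The open set of Theorem~\ref{main} thus contains a copula whose function $\ell$ is smooth on $Q$. By~(\ref{derivs}), this copula and its twins are absolutely continuous. For $d \geq 3$, multiply both copulas by $u_3 \cdots u_d$. The added columns of ranks are independent uniform permutations, so the products are again twins, and only the first is max-stable.

For the last statement, take $(2k-1)$-twins. The means of the $U$-statistics are rank functionals of degree $k$. Their covariances, exact and asymptotic, are determined by the means and by the expectations of products of two kernels sharing at least one observation. The latter are rank functionals of degree at most $2k-1$.
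\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{notest}]
Let $C$ and $\tilde C$ be the $n$-twins of Corollary~\ref{noD}, and let $\phi$ be the test function. Fix $\varepsilon > 0$ and an integer $M \geq n$. Sets $A_1,\dots,A_d$ of $n$ integers each, together with a rank matrix $R$, determine a unit cube in $\Rset^{n \times d}$: the $(i,j)$ coordinate of its lower corner is the $R_{ij}$th smallest element of $A_j$. Color $(A_1,\dots,A_d)$ by the vector, indexed by $R$, of the averages of $\phi$ over these cubes, rounded down to multiples of $\varepsilon$.

By the product Ramsey theorem \citep[Section~5.1]{GraRotSpe90}, there are sets $H_1,\dots,H_d$ of $M$ integers each such that all tuples with $A_j \subset H_j$ have the same color $\bar\phi(\cdot)$. Let the $j$th margin be uniform on $\bigcup_{i \in H_j} [i,i+1)$.

Replace the density of either copula by its averages over the $M^d$ cubes of side $1/M$. This changes the law of the sample by $o(1)$ in total variation as $M \to \infty$. For the averaged copula, the observations are uniform within their cells, conditionally on those cells. With probability at least $1 - dn^2/M$, no two of them share a cell in any coordinate, and the conditional expectation of $\phi$ is then within $\varepsilon$ of $\bar\phi(R)$. Under both $C$ and $\tilde C$, therefore, $E(\phi)$ is within $\varepsilon + o(1)$ of $E\{\bar\phi(R)\}$, which is the same for the two copulas. With these margins, the power against $\tilde C$ is at most $\alpha + 2\varepsilon + o(1)$. Let $M \to \infty$ and then $\varepsilon \to 0$.
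\end{proof}

\small
\begin{thebibliography}{99}

\bibitem[Baringhaus and Gr\"ubel(2026)]{BarGru26}
L. Baringhaus and R. Gr\"ubel. Pattern-based tests for two-dimensional copulas. arXiv:2605.13710, 2026.

\bibitem[Ben Ghorbal et~al.(2009)]{BenGenNes09}
N. Ben Ghorbal, C. Genest, and J. Ne\v{s}lehov\'a. On the Ghoudi, Khoudraji, and Rivest test for extreme-value dependence. {\em Canadian Journal of Statistics}, 37:534--552, 2009.

\bibitem[Bergsma and Dassios(2014)]{BerDas14}
W. Bergsma and A. Dassios. A consistent test of independence based on a sign covariance related to Kendall's tau. {\em Bernoulli}, 20:1006--1028, 2014.

\bibitem[Brion(1988)]{Bri88}
M. Brion. Points entiers dans les poly\`edres convexes. {\em Annales scientifiques de l'\'Ecole normale sup\'erieure}, 21:653--663, 1988.

\bibitem[B\"ucher and Kojadinovic(2014)]{BucKoj14}
A. B\"ucher and I. Kojadinovic. An overview of nonparametric tests of extreme-value dependence and of some related statistical procedures. arXiv:1410.6784, 2014.

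\bibitem[Du and Ne\v{s}lehov\'a(2013)]{DuNes13}
Y. Du and J. Ne\v{s}lehov\'a. A moment-based test for extreme-value dependence. {\em Metrika}, 76:673--695, 2013.

\bibitem[Garbe et~al.(2023)]{GarKraMalPen23}
F. Garbe, D. Kr\'al', A. Malekshahian, and R. Penaguiao. The dimension of the feasible region of pattern densities. arXiv preprint, 2023.

\bibitem[Ghoudi et~al.(1998)]{GhoKhoRiv98}
K. Ghoudi, A. Khoudraji, and L.-P. Rivest. Propri\'et\'es statistiques des copules de valeurs extr\^emes bidimensionnelles. {\em Canadian Journal of Statistics}, 26:187--197, 1998.

\bibitem[Glebov et~al.(2015)]{GleGrzKliKra15}
R. Glebov, A. Grzesik, T. Klimo\v{s}ov\'a, and D. Kr\'al'. Finitely forcible graphons and permutons. {\em Journal of Combinatorial Theory, Series B}, 110:112--135, 2015.

\bibitem[Graham et~al.(1990)]{GraRotSpe90}
R. L. Graham, B. L. Rothschild, and J. H. Spencer. {\em Ramsey Theory}. Wiley, New York, second edition, 1990.

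\bibitem[Gudendorf and Segers(2010)]{GudSeg10}
G. Gudendorf and J. Segers. Extreme-value copulas. In {\em Copula Theory and Its Applications}, pages 127--145. Springer, 2010.

\bibitem[Hoeffding(1948)]{Hoe48}
W. Hoeffding. A non-parametric test of independence. {\em Annals of Mathematical Statistics}, 19:546--557, 1948.

\bibitem[Kojadinovic et~al.(2011)]{KojSegYan11}
I. Kojadinovic, J. Segers, and J. Yan. Large-sample tests of extreme-value dependence for multivariate copulas. {\em Canadian Journal of Statistics}, 39:703--720, 2011.

\bibitem[Kr\'al' and Pikhurko(2013)]{KraPik13}
D. Kr\'al' and O. Pikhurko. Quasirandom permutations are characterized by 4-point densities. {\em Geometric and Functional Analysis}, 23:570--579, 2013.

\bibitem[Lov\'asz and Szegedy(2011)]{LovSze11}
L. Lov\'asz and B. Szegedy. Finitely forcible graphons. {\em Journal of Combinatorial Theory, Series B}, 101:269--301, 2011.

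\bibitem[Ree(1958)]{Ree58}
R. Ree. Lie elements and an algebra associated with shuffles. {\em Annals of Mathematics}, 68:210--220, 1958.

\bibitem[Rockafellar(1970)]{Roc70}
R. T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

\bibitem[Yanagimoto(1970)]{Yan70}
T. Yanagimoto. On measures of association and a related problem. {\em Annals of the Institute of Statistical Mathematics}, 22:57--63, 1970.

\end{thebibliography}

\end{document}
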